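# A Short Convergence Proof for Federated Averaging with Partial Participation under the ABC Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the finite-time stationarity theorem of Wang, Huang, Johansson, and Pu for Federated Averaging (FedAvg) with partial participation and ABC noise. The known proof bounds the local objective gaps and the local drift in terms of each other, and then unrolls a recursion with geometric growth. Both steps can be avoided. Each client runs stochastic gradient descent on its own objective, so its gap is controlled without reference to the drift. The expected global objective decreases as long as the mean squared gradient norm exceeds a fixed error level, so no growth factor appears. The proof uses one descent inequality, first for the clients and then for the server. It recovers the original theorem with no loss in any constant, and yields a bound whose stepsize condition does not involve the number of rounds. Convergence under diminishing stepsizes, almost surely and in expectation, follows from the same estimates.

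## I. Introduction

In federated learning, $n\ge2$ clients and a server seek a common model by solving

$$
\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}
$$

where only client $i$ can query $f_i$. A round of FedAvg [2] draws $S$ clients, lets each take $Q$ stochastic gradient descent (SGD) steps from the server's model, and averages the results.

Wang, Huang, Johansson, and Pu [1] analyze this method for $L$-smooth objectives with finite infima $f_i^\star$. Their noise model is the ABC condition [3],

$$
\mathbb E_\xi\|g_i(x;\xi)-\nabla f_i(x)\|^2\le C[f_i(x)-f_i^\star]+D.\tag{2}
$$

No similarity between the $f_i$ is assumed. With $f^\star:=\inf f$, put

$$
\Delta_f:=f(x_0)-f^\star,\qquad \sigma_f^\star:=f^\star-\frac1n\sum_{i=1}^nf_i^\star,\qquad I_S:=\frac{n-S}{n-1}.
$$

Their main theorem [1, Theorem 2] bounds $\min_{t<T}\mathbb E\|\nabla f(x_t)\|^2$ after $T$ rounds, with leading terms

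$$
\sqrt{\frac{L\Delta_f(D+C\sigma_f^\star+C\Delta_f)}{SQT}}+L\Big(\Delta_f+\sqrt{\Delta_f\sigma_f^\star}\Big)\sqrt{\frac{I_S}{ST}}.
$$

The proof in [1] uses nine lemmas, three of them quoted from earlier papers. At its center is a circular dependence. The drift of a client away from the server's model depends on its gradients and noise. The noise depends on the local gap $f_i-f_i^\star$, and both the gap and the gradients are estimated through the drift.

We remove this dependence by using the fact that a client moves *downhill for its own objective*. Only the noise can raise its expected gap, and only at second order in the stepsize. The gap can therefore be bounded first. This bounds the local gradients and the noise, and the drift follows by summing the steps. A similar monotonicity argument across rounds lets us evaluate every error term at the initial point. Table I compares the two proofs.

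**Table I.** Steps in the two proofs of the finite-time theorem.

| Quantity | Treatment in [1] | Treatment here |
|---|---|---|
| Local gaps | Bounded through the drift (Lemma 5) | Bounded by local descent |
| Local drift | Solved from an implicit inequality involving gaps and gradient dissimilarity (Lemmas 1, 6) | Sum of steps that are already bounded |
| Client sampling | Dissimilarity $\Psi_t$ of random trajectories, then bounded through the drift (Lemmas 3, 7) | Sample variance of the fixed vectors $\nabla f_i(x_t)$ |
| Descent in one round | Lemmas 2, 4, 8 | The local descent inequality, reused |
| Summation over rounds | Recursion with factor $(1+a)^T$ (Lemma 9) | Monotonicity |

### A. Related Works

The closest predecessor of [1] is the full-participation analysis of Huang, Li, and Pu [4], which uses the same coupling of gaps and drift. Malinovsky, Mishchenko, and Richtárik [5] obtain nonconvex bounds in terms of $\sigma_f^\star$ and $I_S$ for a variant with local random reshuffling. For SGD, Khaled and Richtárik [3, Proposition 3] bound the error of sampling without replacement by the objective gap, and we treat client sampling in that way. The geometric factor appears in [3, Theorem 2] and [6, Lemma 6], and also in [1], [4], [5].

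Several of our tools are standard. Virtual trajectories are used in [1], which credits [7], [8] with similar constructions. The view of a round as one perturbed gradient step appears in [5], [9], and Lemma 1 below is a version of the usual descent inequality for biased gradients [10]. Bounding the drift by summing steps is the argument of [11], [12], where bounded second moments are *assumed*. Inductions that control gradients by keeping the objective gap bounded are familiar from optimization under generalized smoothness [13].

For asymptotic convergence, [1] combines the Robbins–Siegmund theorem [14] with the framework of Li and Milzarek [15]. We use only [14]. Applying a supermartingale theorem a second time, to a function of the gradient norm, goes back at least to Bottou [16]. The passage to convergence in expectation by uniform integrability follows Patel and Zhang [17].

### B. Main Contribution

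First, we prove [1, Theorem 2] in full, with its stepsize range, explicit constants, and rate (Theorem 2). The simplification comes from bounding the local gaps by descent before estimating the drift, and from replacing the weighted recursion by monotonicity. The only optimization result that this proof takes as known is the quadratic upper bound for smooth functions.

Second, the argument gives a stronger statement (Theorem 1). It holds for every stepsize $\alpha\le1/[2(QL+C)]$ and every $T$. It also replaces $L+C$ by $L+C/Q$ in the lower-order terms of the rate.

Third, we recover the asymptotic result [1, Theorem 3] from the same estimates (Theorem 3).

## II. FedAvg with Partial Participation: Setting and Preliminary Analysis

This section recalls the model of [1] and states the three lemmas that we need.

### A. Algorithm and Virtual Trajectories

The initial point $x_0$ and the stepsizes $\alpha_t>0$ are deterministic. In round $t$, define for every client $i\in[n]:=\{1,\dots,n\}$ and $0\le\ell<Q$

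$$
y_{i,t}^0=x_t,\qquad y_{i,t}^{\ell+1}=y_{i,t}^\ell-\alpha_t\,g_i(y_{i,t}^\ell;\xi_{i,t}^\ell),\qquad x_{t+1}=\frac1S\sum_{i\in\mathcal S_t}y_{i,t}^Q.\tag{3}
$$

Here $\mathcal S_t$ is the set of $S$ sampled clients. The trajectories of the other clients are virtual and do not affect $x_{t+1}$. The gradient noise is denoted by

$$
\delta_{i,t}^\ell:=g_i(y_{i,t}^\ell;\xi_{i,t}^\ell)-\nabla f_i(y_{i,t}^\ell).
$$

### B. Assumptions

Let $\mathcal F_t$ be generated by all samples and client sets of rounds before $t$, and write $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_t]$. Let $\mathcal F_t^\ell$ be generated by $\mathcal F_t$ and $\{\xi_{i,t}^j: i\in[n],\ j<\ell\}$. The following are the assumptions of [1].

**Assumption 1.** Every $\nabla f_i$ is $L$-Lipschitz, with $L>0$, and $f_i^\star:=\inf f_i>-\infty$.

**Assumption 2.** Given $\mathcal F_t^\ell$, the samples $\xi_{1,t}^\ell,\dots,\xi_{n,t}^\ell$ are independent. For some $C,D\ge0$ and all $i,t,\ell$,

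$$
\mathbb E[\delta_{i,t}^\ell\mid\mathcal F_t^\ell]=0,\qquad \mathbb E\big[\|\delta_{i,t}^\ell\|^2\mid\mathcal F_t^\ell\big]\le C[f_i(y_{i,t}^\ell)-f_i^\star]+D.\tag{4}
$$

**Assumption 3.** Given $\mathcal F_t^Q$, the set $\mathcal S_t$ is uniform among the subsets of $[n]$ of size $S$.

Smooth functions grow at most quadratically, so induction on the steps shows that all iterates and noises are square integrable. The noises of a round are also orthogonal:

$$
\mathbb E_t\langle\delta_{i,t}^\ell,\delta_{j,t}^r\rangle=0\qquad\text{for }(i,\ell)\ne(j,r).
$$

For $\ell<r$ this follows by conditioning on $\mathcal F_t^r$, and for $\ell=r$ by conditional independence.

### C. The Average Gap and Two Standard Facts

We work with the local gaps and their average,

$$
h_i:=f_i-f_i^\star,\qquad h:=\frac1n\sum_{i=1}^nh_i=f-f^\star+\sigma_f^\star.\tag{5}
$$

Thus $\nabla h=\nabla f$, $\ \inf h=\sigma_f^\star\ge0$, and $h(x_0)=\Delta_f+\sigma_f^\star$.

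The first fact is that any $L$-smooth $\phi$ satisfies

$$
\phi(y)\le\phi(x)+\langle\nabla\phi(x),y-x\rangle+\tfrac L2\|y-x\|^2.\tag{6}
$$

Taking $\phi=h_i\ge0$ and $y=x-\nabla f_i(x)/L$ gives

$$
\|\nabla f_i(x)\|^2\le2Lh_i(x).\tag{7}
$$

The second is the variance formula for sampling without replacement. Let $a_1,\dots,a_n$ be fixed vectors with mean $\bar a$, let $b_i:=a_i-\bar a$, and let $\mathcal S$ be a uniform subset of size $S$. Since $\sum_{i\ne j}\langle b_i,b_j\rangle=-\sum_i\|b_i\|^2$,

$$
\mathbb E\Big\|\frac1S\sum_{i\in\mathcal S}a_i-\bar a\Big\|^2=\frac1{S^2}\Big(\frac Sn-\frac{S(S-1)}{n(n-1)}\Big)\sum_{i=1}^n\|b_i\|^2\le\frac{I_S}{S}\cdot\frac1n\sum_{i=1}^n\|a_i\|^2.\tag{8}
$$

### D. Preliminary Analysis

The first lemma concerns a gradient step with an arbitrary error $e$ and a centered error $z$. The two errors may be dependent.

**Lemma 1.** *Let $\phi$ be $L$-smooth and $0<\eta\le1/(2L)$. Let $x,e,z$ be square-integrable random vectors and $\mathcal G$ a $\sigma$-field such that $x$ is $\mathcal G$-measurable and $\mathbb E[z\mid\mathcal G]=0$. Then $x^+:=x-\eta(\nabla\phi(x)+e+z)$ satisfies*

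$$
\mathbb E[\phi(x^+)\mid\mathcal G]\le\phi(x)-\frac\eta2\|\nabla\phi(x)\|^2+\frac\eta2\,\mathbb E\big[\|e\|^2+2L\eta\|z\|^2\mid\mathcal G\big].\tag{9}
$$

The proof is in Appendix A.

From now on the stepsizes satisfy

$$
0<\alpha_t\le\frac1{2(QL+C)}.\tag{10}
$$

In particular, $\alpha_tQL\le1/2$ and $\alpha_t^2QLC\le1/2$. Applying Lemma 1 to each client's own objective controls the whole local phase.

**Lemma 2.** *Under Assumptions 1 and 2 and condition (10),*

$$
\frac1n\sum_{i=1}^n\mathbb E_t\|\delta_{i,t}^\ell\|^2\le2[D+Ch(x_t)],\qquad 0\le\ell<Q,\tag{11}
$$

$$
\frac1n\sum_{i=1}^n\mathbb E_t\|y_{i,t}^\ell-x_t\|^2\le6\alpha_t^2Q\,[D+(C+QL)h(x_t)],\qquad 0\le\ell\le Q.\tag{12}
$$

The proof is in Appendix B.

We next apply Lemma 1 to the server, with $\eta=\alpha_tQ$. The resulting error is described by the nondecreasing affine function

$$
R_\alpha(u):=\frac{4\alpha L}{S}\big[D+(C+QLI_S)u\big]+6\alpha^2QL^2\big[D+(C+QL)u\big].\tag{13}
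$$

Its first term accounts for noise and client sampling, and its second for drift.

**Lemma 3.** *Under Assumptions 1–3 and condition (10),*

$$
\mathbb E_t\,h(x_{t+1})\le h(x_t)-\frac{\alpha_tQ}2\Big[\|\nabla f(x_t)\|^2-R_{\alpha_t}\big(h(x_t)\big)\Big].\tag{14}
$$

The proof is in Appendix C.

## III. Main Results

We first state the bound that the argument gives directly. It says that the error in (14) may be evaluated at $x_0$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that $\alpha_t\equiv\alpha$ satisfies (10). For every $T\ge1$,*

$$
\min_{0\le t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{2\Delta_f}{\alpha QT}+R_\alpha(\Delta_f+\sigma_f^\star).\tag{15}
$$

The proof is in Appendix D.

The main theorem of [1] follows by substitution. In (16), a fraction with zero denominator is read as $+\infty$.

**Theorem 2** ([1, Theorem 2]). *Suppose that Assumptions 1–3 hold and that $\alpha_t\equiv\alpha$, where*

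$$
0<\alpha\le\min\left\{\frac1{8Q(L+C)},\ \sqrt{\frac S{4TQ^2L(2LI_S+C/Q)}},\ \Big(\frac1{24Q^3L^2(L+C)T}\Big)^{1/3}\right\}.\tag{16}
$$

*Then*

$$
\begin{aligned}
\min_{0\le t<T}\mathbb E\|\nabla f(x_t)\|^2\le{}&\frac{12\Delta_f}{\alpha QT}+\frac{4\alpha L(D+2C\sigma_f^\star)}S+\frac{16\alpha QL^2I_S\sigma_f^\star}S\\
&+8\alpha^2Q^2L^2\Big[6(L+C)\sigma_f^\star+\frac DQ\Big].
\end{aligned}\tag{17}
$$

*If $\Delta_f>0$, let $\beta$ be the sum of the reciprocals of the three entries in (16), and choose $\alpha=(\lambda_1+\lambda_2+\beta)^{-1}$ with*

$$
\lambda_1:=\sqrt{\frac{LQT(D+2C\sigma_f^\star+4LQI_S\sigma_f^\star)}{3S\Delta_f}},\qquad
\lambda_2:=\Big(\frac{Q^3L^2T[6(L+C)\sigma_f^\star+D/Q]}{3\Delta_f}\Big)^{1/3}.
$$

*Then, with an absolute implied constant,*

$$
\begin{aligned}
\min_{0\le t<T}\mathbb E\|\nabla f(x_t)\|^2=\mathcal O\Bigg(&\sqrt{\frac{L\Delta_f(D+C\sigma_f^\star+C\Delta_f)}{SQT}}+L\Big(\Delta_f+\sqrt{\Delta_f\sigma_f^\star}\Big)\sqrt{\frac{I_S}{ST}}+\frac{(L+C)\Delta_f}T\\
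&+\Big(\frac{L^2\Delta_f^3(L+C)}{T^2}\Big)^{1/3}+\Big(\frac{L^2\Delta_f^2[(L+C)\sigma_f^\star+D/Q]}{T^2}\Big)^{1/3}\Bigg).
\end{aligned}\tag{18}
$$

The proof is in Appendix E.

**Remark 1.** In [1], the last two restrictions in (16) keep a geometric factor bounded. Here they serve only to merge the $\Delta_f$-dependent part of $R_\alpha$ into the first term of (17). Theorem 1 remains valid for a fixed stepsize as $T\to\infty$.

**Remark 2.** Tuning (15) directly improves (18). Suppose $\Delta_f>0$, write $R_\alpha(\Delta_f+\sigma_f^\star)=A_1\alpha+A_2\alpha^2$, and put $r:=2\Delta_f/(QT)$. For $1/\alpha=2(QL+C)+(A_1/r)^{1/2}+(A_2/r)^{1/3}$, the right-hand side of (15) is at most

$$
\frac{3r}\alpha=\frac{12(L+C/Q)\Delta_f}T+3(rA_1)^{1/2}+3(r^2A_2)^{1/3}.
$$

By (13), this gives (18) with every $L+C$ replaced by $L+C/Q$.

Lemmas 2 and 3 also cover diminishing stepsizes. The next result contains [1, Theorem 3], which assumes the stronger condition $\alpha_t\le1/[8Q(L+C)]$.

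**Theorem 3.** *Suppose that Assumptions 1–3 and condition (10) hold, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. Then $\|\nabla f(x_t)\|\to0$ almost surely, and $\mathbb E\|\nabla f(x_t)\|\to0$.*

The proof is in Appendix F.

## IV. Conclusion

Under the ABC condition, the errors of FedAvg grow with the objective gaps, and descent keeps those gaps under control. Within a round, local descent bounds them before the drift is estimated. Across rounds, the expected gap stays below its initial value until the mean squared gradient norm reaches the error level. These two observations give the finite-time theorem of [1] without a coupled drift estimate, a trajectory dissimilarity, or a weighted recursion.

## Appendix: Proofs

In Appendices B and C the round $t$ is fixed, and we write $x,\alpha,\mathcal S,y_i^\ell,\delta_i^\ell$ without the index $t$.

### A. Proof of Lemma 1

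Put $p:=\nabla\phi(x)$. Since $L\eta\le1/2$,

$$
\frac{L\eta^2}2\|p+e+z\|^2\le\frac\eta2\|p+e\|^2+L\eta^2\|z\|^2.
$$

Hence (6) gives

$$
\begin{aligned}
\phi(x^+)-\phi(x)&\le-\eta\langle p,p+e+z\rangle+\frac\eta2\|p+e\|^2+L\eta^2\|z\|^2\\
&=-\frac\eta2\|p\|^2+\frac\eta2\|e\|^2-\eta\langle p,z\rangle+L\eta^2\|z\|^2.
\end{aligned}
$$

The term $\langle p,z\rangle$ has conditional mean zero, which proves (9). ∎

### B. Proof of Lemma 2

Let $H_\ell:=\frac1n\sum_i\mathbb E_t\,h_i(y_i^\ell)$ and $V:=2[D+Ch(x)]$. Apply Lemma 1 at the point $y_i^\ell$, with $\phi=h_i$, $\eta=\alpha$, $e=0$, $z=\delta_i^\ell$, and $\mathcal G=\mathcal F_t^\ell$. Dropping the negative term, using (4), and averaging gives

$$
H_{\ell+1}\le H_\ell+\alpha^2L\,(D+CH_\ell),\qquad H_0=h(x).\tag{19}
$$

By induction, for $0\le\ell\le Q$,

$$
H_\ell\le h(x)+\ell\alpha^2LV\qquad\text{and}\qquad D+CH_\ell\le V.\tag{20}
$$

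Indeed, the first inequality holds at $\ell=0$. It implies the second, because $D+CH_\ell\le V/2+\alpha^2QLC\,V\le V$. By (19), the two together give the first at $\ell+1$.

The second inequality in (20) and (4) prove (11). The first, with (7) and $\alpha QL\le1/2$, gives

$$
\frac1n\sum_i\mathbb E_t\|\nabla f_i(y_i^\ell)\|^2\le2LH_\ell\le2Lh(x)+\frac V{2Q}.
$$

Now $x-y_i^\ell=\alpha\sum_{j<\ell}\nabla f_i(y_i^j)+\alpha\sum_{j<\ell}\delta_i^j$. Using Cauchy–Schwarz for the first sum and orthogonality for the second,

$$
\frac1n\sum_i\mathbb E_t\|y_i^\ell-x\|^2\le2\alpha^2Q^2\Big(2Lh(x)+\frac V{2Q}\Big)+2\alpha^2QV=\alpha^2Q\,[4QLh(x)+3V].
$$

This implies (12). ∎

### C. Proof of Lemma 3

By (3), $x_{t+1}=x-\alpha Q(\nabla f(x)+e+z)$, where

$$
e:=\frac1{SQ}\sum_{i\in\mathcal S}\sum_{\ell<Q}\big[\nabla f_i(y_i^\ell)-\nabla f_i(x)\big],\qquad
z:=\Big[\frac1S\sum_{i\in\mathcal S}\nabla f_i(x)-\nabla f(x)\Big]+\frac1{SQ}\sum_{i\in\mathcal S}\sum_{\ell<Q}\delta_i^\ell.
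$$

All $y_i^\ell$ and $\delta_i^\ell$ are $\mathcal F_t^Q$-measurable. By Assumption 3, we may therefore compute $\mathbb E_t$ with $\mathcal S$ held fixed and then average over $\mathcal S$. This last average turns $\frac1S\sum_{i\in\mathcal S}$ into $\frac1n\sum_{i=1}^n$.

Jensen's inequality, smoothness, and (12) give

$$
\mathbb E_t\|e\|^2\le\frac{L^2}{nQ}\sum_{i,\ell}\mathbb E_t\|y_i^\ell-x\|^2\le6\alpha^2QL^2[D+(C+QL)h(x)].
$$

For fixed $\mathcal S$, the bracket in $z$ is $\mathcal F_t$-measurable and the noises are centered and orthogonal, so all cross terms in $\|z\|^2$ have mean zero. The bracket averages to zero over $\mathcal S$, so $\mathbb E_tz=0$. By (8), followed by (7) and (11),

$$
\mathbb E_t\|z\|^2\le\frac{I_S}{Sn}\sum_i\|\nabla f_i(x)\|^2+\frac1{SQ^2n}\sum_{i,\ell}\mathbb E_t\|\delta_i^\ell\|^2\le\frac2{SQ}[D+(C+QLI_S)h(x)].
$$

Thus $\mathbb E_t[\|e\|^2+2L\alpha Q\|z\|^2]\le R_\alpha(h(x))$. Lemma 1 with $\phi=h$, $\eta=\alpha Q$, and $\mathcal G=\mathcal F_t$ gives (14). ∎

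### D. Proof of Theorem 1

Let $s_t:=\mathbb E\,h(x_t)$, so that $s_0=\Delta_f+\sigma_f^\star$, and put

$$
\varepsilon:=\min_{0\le t<T}\mathbb E\|\nabla f(x_t)\|^2-R_\alpha(s_0).
$$

If $\varepsilon\le0$, then (15) holds, so assume $\varepsilon>0$. Because $R_\alpha$ is affine and nondecreasing, taking expectations in (14) shows that, for $t<T$,

$$
s_t\le s_0\quad\Longrightarrow\quad s_{t+1}\le s_t-\frac{\alpha Q\varepsilon}2\le s_0.
$$

By induction, $\sigma_f^\star\le s_T\le s_0-\alpha QT\varepsilon/2$. Hence $\varepsilon\le2\Delta_f/(\alpha QT)$. ∎

### E. Proof of Theorem 2

The first restriction in (16) implies (10). The other two show that the slope $\rho$ of $R_\alpha$ satisfies

$$
\alpha QT\rho=\frac{4\alpha^2TQ^2L(LI_S+C/Q)}S+6\alpha^3TQ^3L^2(L+C/Q)\le1+\frac14.
$$

Since $R_\alpha(\Delta_f+\sigma_f^\star)=\rho\Delta_f+R_\alpha(\sigma_f^\star)$, the right-hand side of (15) is at most

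$$
\frac{13\Delta_f}{4\alpha QT}+\frac{4\alpha L(D+C\sigma_f^\star)}S+\frac{4\alpha QL^2I_S\sigma_f^\star}S+6\alpha^2Q^2L^2\Big[\Big(L+\frac CQ\Big)\sigma_f^\star+\frac DQ\Big].
$$

Each term is at most the corresponding term of (17).

The choice $\alpha=(\lambda_1+\lambda_2+\beta)^{-1}$ satisfies (16), and $\alpha\lambda_1,\alpha\lambda_2\le1$. The right-hand side of (17) equals

$$
\frac{12\Delta_f}{\alpha QT}\big[1+(\alpha\lambda_1)^2+2(\alpha\lambda_2)^3\big]\le\frac{48\Delta_f}{\alpha QT}.
$$

Expanding $1/\alpha$ gives

$$
\begin{aligned}
\frac{\Delta_f}{\alpha QT}={}&\sqrt{\frac{L\Delta_f(D+2C\sigma_f^\star+4LQI_S\sigma_f^\star)}{3SQT}}+\Big(\frac{L^2\Delta_f^2[6(L+C)\sigma_f^\star+D/Q]}{3T^2}\Big)^{1/3}\\
&+\frac{8(L+C)\Delta_f}T+\sqrt{\frac{4L\Delta_f^2(2LI_S+C/Q)}{ST}}+\Big(\frac{24L^2\Delta_f^3(L+C)}{T^2}\Big)^{1/3}.
\end{aligned}
$$

Separating the terms containing $I_S$ by $\sqrt{a+b}\le\sqrt a+\sqrt b$ yields (18). ∎

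### F. Proof of Theorem 3

We use the Robbins–Siegmund theorem [14] in the following form. Let $X_t,Y_t,Z_t\ge0$ be adapted to $(\mathcal F_t)$, and let $b_t\ge0$ be summable constants. Suppose that

$$
\mathbb E_tX_{t+1}\le(1+b_t)X_t-Y_t+Z_t
$$

and that $\sum_tZ_t<\infty$ almost surely. Then, almost surely, $X_t$ has a finite limit and $\sum_tY_t<\infty$.

Put $u_t:=\|\nabla f(x_t)\|$. Smoothness and Jensen's inequality give $(u_{t+1}-u_t)^2\le\frac{L^2}S\sum_{i\in\mathcal S_t}\|y_{i,t}^Q-x_t\|^2$. The stepsizes are bounded, so (14) and (12) provide a constant $K$ such that, with $W_t:=K[1+h(x_t)]$,

$$
\mathbb E_t\,h(x_{t+1})\le h(x_t)-\frac{\alpha_tQ}2u_t^2+\alpha_t^2W_t,\qquad \mathbb E_t(u_{t+1}-u_t)^2\le\alpha_t^2W_t.\tag{21}
$$

Apply the Robbins–Siegmund theorem to the first inequality. Almost surely, $\sup_tW_t<\infty$ and $\sum_t\alpha_tu_t^2<\infty$. Since $\sum_t\alpha_t=\infty$, it follows that $\liminf_tu_t=0$.

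Fix $\epsilon>0$ and let $v_t:=\max\{u_t-\epsilon,0\}$. Then $v_{t+1}\le v_t+|u_{t+1}-u_t|$ and $v_t\le u_t^2/\epsilon$. Squaring, and using Cauchy–Schwarz with the second inequality in (21), we get

$$
\mathbb E_t\,v_{t+1}^2\le v_t^2+\frac{2\sqrt{W_t}}\epsilon\,\alpha_tu_t^2+\alpha_t^2W_t.
$$

The last two terms are almost surely summable, so $v_t^2$ converges by the same theorem. Its limit is zero because $\liminf_tu_t=0$. Hence $\limsup_tu_t\le\epsilon$ almost surely. Taking $\epsilon=1/k$ for $k=1,2,\dots$ shows that $u_t\to0$ almost surely.

Finally, (21) gives $1+\mathbb E\,h(x_{t+1})\le(1+K\alpha_t^2)[1+\mathbb E\,h(x_t)]$, so $\mathbb E\,h(x_t)$ is bounded. By (7) and Jensen's inequality, $\mathbb E\,u_t^2\le2L\,\mathbb E\,h(x_t)$. The sequence $(u_t)$ is therefore uniformly integrable, and $\mathbb E\,u_t\to0$. ∎
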